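\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}
\newcommand\cG{\mathcal{G}}
\newcommand\cO{\mathcal{O}}
\newcommand\cS{\mathcal{S}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\ud{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\eps{\varepsilon}
\newcommand\ind{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The exact condition for monotone stopping regions]{On the exact condition for monotone stopping regions \\ of smooth time-inhomogeneous Markov processes}
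\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the optimal stopping region of a time-inhomogeneous Markov process grows in time for every non-decreasing reward and every finite horizon. The process preserves a partial order, possibly the trivial one, and has smooth bounded coefficients. It is either a pure jump process with bounded rates, or a L\'evy-type process in $\bR^d$ subject to regularity and non-degeneracy conditions. The necessary and sufficient condition is a single inequality, which bounds the time derivative of the generator by a term involving the jump kernel. Without jumps, it says that the dynamics deteriorate up to a time change. With jumps, the dynamics may also improve, at a limited speed. For a Brownian motion with downward jumps we express the exact limit on the growth of the drift through the scale function. We also consider a Brownian motion with unknown drift in dimension $d\ge2$ and a prior not carried by a hyperplane. The stopping regions of the posterior mean grow for all bounded smooth rewards and all horizons if and only if the prior is carried by a sphere or is an isotropic Gaussian.
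\end{abstract}

\maketitle

\section{Introduction}

This paper characterises, within two general classes of time-inhomogeneous Markov processes, those for which optimal stopping regions grow in time. For a time-homogeneous problem with a finite horizon, this growth is immediate, because a later start only removes stopping times. When the dynamics depend on time, a later start also changes the process, and the two effects may compete. We find the exact condition under which the stopping region grows for all non-decreasing rewards and all horizons.

Growth of the stopping region is the general form of monotonicity of the stopping boundary. It is a standard ingredient in proofs of continuity of the boundary \cite{DA}, of its differentiability \cite{DL}, and of $C^1$-regularity of the value function \cite{DP}. Sufficient conditions are given in \cite{JL} for time-homogeneous diffusions with time-dependent rewards. The closest work to ours is Milazzo \cite{Mi}, which treats one-dimensional diffusions whose drift is non-increasing in time by means of a pathwise comparison. Related comparative statics appear in economics \cite{CD,vdB}, and comparisons by time change are developed in \cite{AJO,JT}. The conditions for growth obtained in this way say, in one sense or another, that the problem becomes less favourable over time. In \cite[Remark 4.4]{Mi} it is observed that an increasing drift works against the deadline and would call for quantitative information, which might not be enough. We are not aware of a published necessary and sufficient condition.

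Let $L_t$ be the generator of the process, $\dot L_t$ its time derivative and $J_t(x,\ud y)$ its jump kernel. In the absence of a running reward, our condition is that, for every non-decreasing test function $g$,
\begin{equation}\label{eq:intro}
L_tg(x)=0\quad\Longrightarrow\quad \dot L_tg(x)\le\int \big(L_tg(y)\big)^+J_t(x,\ud y).
\end{equation}
Theorem \ref{thm:main} shows that \eqref{eq:intro} is equivalent to growth of the stopping region, and also to monotonicity of the value in time, each required for all non-decreasing rewards and all horizons. It applies to order-preserving processes with smooth bounded coefficients, under the regularity and non-degeneracy assumptions of Section \ref{sec:problem}. The trivial order is allowed, in which case all rewards count as non-decreasing. Our smoothness assumptions are stronger than those of \cite{Mi}.

For a diffusion the right-hand side of \eqref{eq:intro} vanishes. The condition then says that the covariance matrix changes only by a scalar factor and that, after the corresponding time change, the drift is non-increasing (Corollary \ref{cor:diff}). The main new phenomenon is the jump term. It allows the dynamics to improve, and it measures exactly how fast they may do so. For a Brownian motion with drift $\mu(t)$ and downward jumps with L\'evy measure $N$, the condition becomes
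\[
\mu'(t)\,W_t(\ud y)\le N(\ud y)\quad\text{on }(0,\infty),
\]
where $W_t$ is the scale function of the process with drift frozen at time $t$ (Theorem \ref{thm:levy}). For this class of processes, this answers the question raised in \cite[Remark 4.4]{Mi}. Without jumps no increase of the drift is admissible, however slow, whereas suitable jumps permit a positive rate.

Our proof of necessity uses an explicit supersolution close to the horizon. For sufficiency we differentiate a penalised equation in time, which is a classical device (see \cite{BL,Fr}). Condition \eqref{eq:intro} acts as a tangency condition, in the spirit of the theory of flow-invariant sets \cite{Bre}. The two halves are joined by a perturbation argument, which turns the necessary condition into a quantitative inequality that can absorb the penalty.

We also study optimal stopping under incomplete information. For a scalar unknown parameter, time monotonicity holds for arbitrary priors when a suitable posterior statistic is used as the state variable. See \cite{EV,EKV} for Brownian observations, and \cite{EW} followed by Bayraktar and Wang \cite{BW} for exponential families. We show that this is special to dimension one. For an unknown drift in $\bR^d$, $d\ge2$, and a prior not carried by a hyperplane, the stopping regions of the posterior mean grow for all bounded smooth rewards and all horizons exactly when the prior is carried by a sphere or is an isotropic Gaussian (Theorem \ref{thm:prior}). Growth can fail even for a convex reward with a constant observation cost (Proposition \ref{prop:convex}).

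Section \ref{sec:problem} contains the problem and the assumptions. In Section \ref{sec:test} we derive the test at the horizon and its quantitative form. Section \ref{sec:main} proves the characterisation. Section \ref{sec:bayes} deals with incomplete information, and in Section \ref{sec:examples} we compute the admissible speed of improvement in two models with jumps.

\section{The problem and standing assumptions}\label{sec:problem}

Fix $\bar T\in(0,\infty)$ and a state space $E$ with a partial order $\preceq$. A function $\phi$ is non-decreasing if $x\preceq y$ implies $\phi(x)\le\phi(y)$. The order is \emph{trivial} if $x\preceq y$ only for $x=y$. We are given a space $\cS$ of test functions with norms $\|\cdot\|_k$, $k\ge0$, generators $(L_t)_{t\in[0,\bar T]}$ and a running reward $f$, of one of the following two types.

\smallskip
\noindent\textbf{Case (A): L\'evy-type processes.} Here $E=\bR^d$, and $x\preceq y$ means $y-x\in\Gamma$, where $\Gamma$ is a closed convex cone containing no line. We take $\cS=C_b^\infty(\bR^d)$ with the $C^k_b$ norms, and
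\begin{align*}
L_t\phi(x)={}&\tfrac12\tr\big(a(t,x)D^2\phi(x)\big)+\mu(t,x)\cdot\nabla\phi(x)\\
&+\int\big(\phi(x+z)-\phi(x)-\ind_{\{|z|\le1\}}z\cdot\nabla\phi(x)\big)j(t,x,z)\Pi(\ud z).
\end{align*}
The measure $\Pi$ is a L\'evy measure, $a$ is symmetric and non-negative definite, and $j\ge0$. The functions $a,\mu,j,f$ and all their derivatives in $(t,x)$ are bounded, and $f(t,\cdot)$ is non-decreasing. The jump kernel $J_t(x,\cdot)$ is the image of $j(t,x,z)\Pi(\ud z)$ under $z\mapsto x+z$.

\smallskip
\noindent\textbf{Case (B): pure jump processes.} Here $E$ is a standard Borel space in which the sets $\{y:y\preceq x\}$ are measurable. The space $\cS$ consists of all bounded measurable functions, every $\|\cdot\|_k$ is the supremum norm, $f=0$, and
\[
L_t\phi(x)=\int\big(\phi(y)-\phi(x)\big)J_t(x,\ud y),\qquad J_t(x,\ud y)=j(t,x,y)\Pi(x,\ud y).
\]
The kernel $\Pi$ is bounded, $\Pi(x,\{x\})=0$, and $\log j$ and all its time derivatives are bounded.

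\smallskip
In both cases $\cG$ denotes the cone of non-decreasing test functions, a dot denotes a time derivative, and $J_t\phi(x):=\int\phi(y)J_t(x,\ud y)\in[0,\infty]$ for $\phi\ge0$.

Let $X$ be a Markov process with these generators, relative to a filtration satisfying the usual conditions. Its paths are c\`adl\`ag in case (A) and right-continuous step functions in case (B). We write $\bP_{t,x}$ for the measure under which $X_t=x$, and $P_{t,s}\phi(x):=\bE_{t,x}[\phi(X_s)]$. Having generators $L_t$ means that Dynkin's formula
\[
\bE_{t,x}[F(\tau,X_\tau)]=F(t,x)+\bE_{t,x}\Big[\int_t^\tau(\partial_r+L_r)F(r,X_r)\,\ud r\Big]
\]
holds for all stopping times $\tau\in[t,\bar T]$, for $F\in C^{1,2}_b$ in case (A) and for $F\in C^1([0,\bar T];\cS)$ in case (B).

\begin{assumption}\label{ass:process}
For $t\le s$, the operator $P_{t,s}$ maps $\cS$ into $\cS$ and $\cG$ into $\cG$. For each $k$ there is a constant $C_k$, independent of $t$ and $s$, such that $\|P_{t,s}\phi\|_k\le C_k\|\phi\|_k$.
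\end{assumption}

The bounds are automatic in case (B). In case (A) the whole assumption holds if $a,\mu,j$ do not depend on $x$, since $P_{t,s}$ is then a convolution. The bounds also hold for diffusions with $a=\sigma\sigma^\top$ and $\sigma\in C_b^\infty$, by differentiability of the stochastic flow \cite[Chapter 4]{Ku}. Such diffusions preserve $\cG$ if the order is trivial or $d=1$.

Two applications of Dynkin's formula give $\|P_{t,s}\phi-\phi-(s-t)L_t\phi\|_k\le C_k'(s-t)^2\|\phi\|_{k+4}$. Together with the Chapman--Kolmogorov identity this yields, in every norm,
\begin{equation}\label{eq:backward}
\partial_tP_{t,s}\phi=-L_tP_{t,s}\phi,\qquad\phi\in\cS.
\end{equation}

In case (A) we also need a non-degeneracy condition at small scales.

\begin{assumption}\label{ass:bump}
In case (A) there is a constant $K$ with the following property. For every $(t,x)$ there are functions $\eta_n\in C_c^\infty(\bR^d)$, with supports shrinking to $\{x\}$, such that
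\[
\eta_n\le0,\qquad L_t\eta_n(x)=1,\qquad \|\dot L_t\eta_n\|_0\le K,
\]
and, unless the order is trivial, $\|\nabla\eta_n\|_0\to0$.
\end{assumption}

\begin{proposition}\label{prop:bump}
Assumption \ref{ass:bump} holds in each of the following situations.
\begin{enumerate}[(a)]
\item $\inf\tr a>0$. The matrix $a$ may be singular and $\Pi$ is arbitrary.
\item $a=0$, $\Pi(\ud z)=|z|^{-d-\alpha}\ud z$ with $\alpha\in(1,2)$, and $j$ is bounded away from zero for $|z|\le1$.
\item The order is trivial, $a=0$, $\int(1\wedge|z|)\Pi(\ud z)<\infty$, and $\mu_0:=\mu-\int_{|z|\le1}zj\,\Pi(\ud z)$ satisfies $\inf|\mu_0|>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a smooth $\zeta$, supported in the unit ball, with $-1=\zeta(0)\le\zeta\le0$ and $D^2\zeta(0)=I$. Put $\eta(y)=\rho^\alpha\zeta((y-x)/\rho)$, with $\alpha=2$ in (a). Then $x$ is a global minimum of $\eta$, and $\|\nabla\eta\|_0=O(\rho^{\alpha-1})$.

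In (a) we have $L_t\eta(x)\ge\frac12\tr a(t,x)$, and $\|\eta\|_2$ is bounded as $\rho\to0$. In (b) the jumps with $\rho<|z|\le1$ bound $L_t\eta(x)$ away from zero, and splitting the integral at $|z|=\rho$ shows that $\|\dot L_t\eta\|_0$ is bounded. In (c) take $\alpha=1$ and replace $\zeta$ by an orthogonal transform of a fixed non-positive bump, chosen so that $\nabla\zeta(0)$ is the unit vector along $\mu_0(t,x)$. Then $L_t\eta(x)\to|\mu_0(t,x)|$, and $\|\dot L_t\eta\|_0\le C\|\eta\|_1$ is bounded. In all three situations divide $\eta$ by $L_t\eta(x)$ and let $\rho\to0$.
\end{proof}

For a horizon $T\in(0,\bar T]$ and a reward $g$ we consider
\begin{equation}\label{eq:v}
v(t,x):=\sup_{t\le\tau\le T}\bE_{t,x}\Big[\int_t^\tau f(r,X_r)\,\ud r+g(X_\tau)\Big],\qquad(t,x)\in[0,T]\times E,
\end{equation}
where $\tau$ ranges over stopping times. The stopping region is $\cD:=\{v=g\}$ and the continuation region is $\cC:=\{v>g\}$. We say that $\cD$ \emph{grows} if $(s,x)\in\cD$ implies $(t,x)\in\cD$ for all $t\in[s,T]$. Finally, the rate of gain from waiting and its time derivative are
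\[
H_tg:=L_tg+f(t,\cdot),\qquad \dot H_tg=\dot L_tg+\dot f(t,\cdot).
\]

\section{A test at the horizon}\label{sec:test}

The first lemma produces stopping regions that do not grow. It uses neither Assumption \ref{ass:process} nor Assumption \ref{ass:bump}.

\begin{lemma}\label{lem:test}
Let $t_0\in(0,\bar T)$, $x_0\in E$ and $g,\varphi\in\cS$ satisfy
\[
\varphi\ge(H_{t_0}g)^+,\qquad \varphi(x_0)=H_{t_0}g(x_0)=0,\qquad \dot H_{t_0}g(x_0)>L_{t_0}\varphi(x_0).
\]
For all small $\delta>0$, in the problem with reward $g$ and horizon $T=t_0+\delta^2$, we have $(t_0-\delta,x_0)\in\cD$ and $(t,x_0)\in\cC$ for every $t\in(t_0,T)$.
\end{lemma}

\begin{proof}
Let $\omega(y)=1-\e^{-|y-x_0|^2}$ in case (A), and $\omega=\ind_{E\setminus\{x_0\}}$ in case (B). Adding a small multiple of $\omega$ to $\varphi$ preserves the hypotheses, so we may assume that $H_{t_0}g-\varphi\le-c\,\omega$ for some $c>0$.

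Put $\alpha=\dot H_{t_0}g(x_0)$ and $\gamma=L_{t_0}\varphi(x_0)$. As $x_0$ minimises $\varphi$, we have $\alpha>\gamma\ge0$. Hence $H_tg(x_0)>0$ for $t\in(t_0,T)$ if $\delta$ is small. Dynkin's formula over a short deterministic interval then shows that $(t,x_0)\in\cC$.

Let $\eps=(\alpha-\gamma)/10$. There is a constant $C$ such that both $|\dot H_{t_0}g-\alpha|$ and $|L_{t_0}\varphi-\gamma|$ are at most $\eps+C\omega$ on $E$. Set $s=t_0-\delta$. For $r\in[s,T]$ and small $\delta$, a Taylor expansion in time gives, uniformly on $E$,
\begin{equation}\label{eq:super}
\begin{split}
H_rg-\varphi+(T-r)L_r\varphi&\le-c\,\omega+(r-t_0)\big(\dot H_{t_0}g-L_{t_0}\varphi\big)+O(\delta^2)\\
&\le-c\,\omega+(\alpha-\gamma)(r-t_0)+2\delta(\eps+C\omega)+O(\delta^2)\\
&\le(\alpha-\gamma)(r-t_0)+3\eps\delta=:\theta(r).
\end{split}
\end{equation}
The function $r\mapsto\int_s^r\theta$ is convex, vanishes at $s$, and equals $-\frac15(\alpha-\gamma)\delta^2+O(\delta^3)$ at $T$. It is therefore non-positive on $[s,T]$.

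Now let $F(r,y)=g(y)+(T-r)\varphi(y)$. Then $F\ge g$, $F(s,x_0)=g(x_0)$, and $(\partial_r+L_r)F+f$ is the left-hand side of \eqref{eq:super}. For every stopping time $\tau\in[s,T]$ we obtain
\[
\bE_{s,x_0}\Big[\int_s^\tau f(r,X_r)\,\ud r+g(X_\tau)\Big]\le g(x_0)+\bE_{s,x_0}\Big[\int_s^\tau\theta(r)\,\ud r\Big]\le g(x_0).
\]
Thus $(s,x_0)\in\cD$.
\end{proof}

The second lemma removes the auxiliary function $\varphi$. It also extends the resulting inequality to points where waiting is strictly costly.

\begin{lemma}\label{lem:quant}
Let Assumptions \ref{ass:process} and \ref{ass:bump} hold and fix $t\in(0,\bar T)$. The following are equivalent.
\begin{enumerate}[(a)]
\item If $g\in\cG$, $\varphi\in\cS$ and $x\in E$ satisfy $\varphi\ge(H_tg)^+$ and $\varphi(x)=H_tg(x)=0$, then $\dot H_tg(x)\le L_t\varphi(x)$.
\item If $g\in\cG$ and $H_tg(x)=0$, then $\dot H_tg(x)\le J_t(H_tg)^+(x)$.
\end{enumerate}
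Moreover, there is a constant $K\ge0$, independent of $t$, such that they imply
\begin{equation}\label{eq:quant}
g\in\cG,\quad H_tg(x)<0\quad\Longrightarrow\quad\dot H_tg(x)\le K|H_tg(x)|+J_t(H_tg)^+(x).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $t$ and write $h=Hg$. If $\varphi\ge h^+$ and $\varphi(x)=0$, then $x$ minimises $\varphi$, so $L\varphi(x)\ge J\varphi(x)\ge Jh^+(x)$. Hence (b) implies (a). From now on we assume (a).

\emph{Step 1: \eqref{eq:quant} in case (A).} Let $h(x)=-b<0$, and take $K$ and $\eta_n$ from Assumption \ref{ass:bump}. Choose $p\in\bR^d$ with $p\cdot z\ge|z|$ on $\Gamma$, and set $g_0(y)=\arctan(p\cdot y)$. For any $\eps,B>0$,
\begin{equation}\label{eq:interior}
\eps g_0+\lambda\eta_n\in\cG\quad\text{for all }|\lambda|\le B\text{ and all large }n.
\end{equation}
It is enough to prove \eqref{eq:quant} for $g+\eps g_0$ and let $\eps\to0$. Indeed, the functions $(h+\eps Lg_0)^+$ converge uniformly and vanish on a fixed neighbourhood of $x$, outside which $J(x,\cdot)$ is finite. So we may assume that $g+\lambda\eta_n\in\cG$ for $\lambda\in[0,b]$ and large $n$.

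For large $n$ we have $h<0$ on $S_n:=\supp\eta_n$. Outside $S_n$ we have $L\eta_n\le0$, because $\eta_n\le0$. In particular $x\in S_n$. Let $\lambda_n$ be the largest $\lambda\ge0$ for which $h+\lambda L\eta_n\le0$ on $S_n$. Evaluation at $x$ gives $\lambda_n\le b$. The function $g_n=g+\lambda_n\eta_n$ belongs to $\cG$, satisfies $Hg_n\le h^+$ everywhere, and has $Hg_n(x_n)=0$ at some $x_n\in S_n$.

For $\delta\in(0,b/2)$ let $R_\delta$ be a smooth function with $r^+\le R_\delta(r)\le r^++\delta$ that vanishes on $(-\infty,-\delta]$. Put $\varphi=R_\delta(h)$. Then $\varphi\ge(Hg_n)^+$, and $\varphi$ vanishes on the neighbourhood $\{h<-b/2\}$ of $x$. Applying (a) to $g_n$ at $x_n$ gives, for large $n$,
\[
\dot Hg(x_n)-Kb\le\dot Hg_n(x_n)\le L\varphi(x_n).
\]
Letting $n\to\infty$ we get $\dot Hg(x)-Kb\le L\varphi(x)=J\varphi(x)$. Letting $\delta\to0$ proves \eqref{eq:quant}.

\emph{Step 2: (b) in case (A).} Let $h(x)=0$. By \eqref{eq:interior} there is $g_1=g_0-\lambda\eta_n\in\cG$ with $Lg_1(x)<0$, and then $J(Lg_1)^+(x)<\infty$. Applied to $g+\eps g_1$, inequality \eqref{eq:quant} gives $\dot Hg(x)\le Jh^+(x)+O(\eps)$. This proves (b).

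\emph{Step 3: case (B).} Here $H=L$, and (b) is (a) with $\varphi=h^+$. Put $K_1=\sup|\partial_t\log j|$ and $K_2=\sup_{t,x}J_t(x,E)$. Suppose that $h(x)=-b<0$. Let $U=E\setminus\{y:y\preceq x\}$, so that $\ind_U\in\cG$, and let $q=L\ind_U(x)=J(x,U)$.

If $q=0$, then $g(y)\le g(x)$ for $J(x,\cdot)$-almost every $y$, and so $|\dot Lg(x)|\le K_1b$.

If $q>0$, we claim that $L\ind_U\le q$ on $E$. On $U$ we have $L\ind_U\le0$. For $y\preceq x$ we have $P_{t,s}\ind_U(y)\le P_{t,s}\ind_U(x)$, and both sides vanish at $s=t$. Differentiating at $s=t$ proves the claim. Now (b), applied to $g+(b/q)\ind_U$, yields
\[
\dot Lg(x)-K_1b\le J(h+b)^+(x)\le Jh^+(x)+K_2b.
\]
Thus \eqref{eq:quant} holds with $K=K_1+K_2$.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
In case (A) or (B), let Assumptions \ref{ass:process} and \ref{ass:bump} hold. The following are equivalent.
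\begin{enumerate}[(i)]
\item For every $T\in(0,\bar T]$ and $g\in\cG$, the stopping region grows.
\item For every $T\in(0,\bar T]$, $g\in\cG$ and $x\in E$, the map $t\mapsto v(t,x)$ is non-increasing.
\item For every $t\in(0,\bar T)$, $x\in E$ and $g\in\cG$,
\begin{equation}\label{eq:crit}
H_tg(x)=0\quad\Longrightarrow\quad\dot H_tg(x)\le\int\big(H_tg(y)\big)^+J_t(x,\ud y).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $v\ge g$, (ii) implies (i). By Lemma \ref{lem:test}, (i) implies condition (a) of Lemma \ref{lem:quant} at every $t\in(0,\bar T)$, and hence (iii).

Assume (iii), so that \eqref{eq:quant} holds for all $t\in(0,\bar T)$. Fix $T$, $g\in\cG$ and $\eps>0$. We construct a function $w$, non-increasing in time, with $v\le w\le v+\eps$. This will prove (ii).

\emph{Step 1: the penalised equation.} Let $\beta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,-\eps]$ and to $\e^{KT}(1+\sup_t\|H_tg\|_0)$ on $[0,\infty)$. We claim that
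\begin{equation}\label{eq:pen}
\partial_tw+H_tw+p=0,\qquad p:=\e^{-Kt}\beta(g-w),\qquad w(T,\cdot)=g,
\end{equation}
has a solution with $w(t):=w(t,\cdot)\in\cG$ for which $t\mapsto w(t)$ is smooth in every norm.

Let $\ell=\sup\beta'$ and consider the fixed-point equation
\[
w(t)=\e^{-\ell(T-t)}P_{t,T}\,g+\int_t^T\e^{-\ell(s-t)}P_{t,s}\big[f(s,\cdot)+\ell w(s)+\e^{-Ks}\beta(g-w(s))\big]\ud s.
\]
The expression $\ell w+\e^{-Ks}\beta(g-w)$ is non-decreasing in each of the real variables $w$ and $g$, and it is $\ell$-Lipschitz in $w$. Hence the Picard iterates $w_n$, started from $g$, take values in $\cG$. They converge uniformly, with contraction constant $1-\e^{-\ell T}$.

Suppose that $\|w_n(s)\|_{k-1}$ is bounded in $n$ and $s$. The chain rule and Assumption \ref{ass:process} give
\[
\|w_{n+1}(t)\|_k\le C+C\int_t^T\|w_n(s)\|_k\,\ud s
\]
for some $C\ge\|g\|_k$, whence $\|w_n(t)\|_k\le C\e^{C(T-t)}$. By induction on $k$ and interpolation, the iterates converge in every norm, and the limit satisfies $w(t)\in\cG$. By \eqref{eq:backward} it solves \eqref{eq:pen}. Smoothness in time follows by differentiating that equation repeatedly.

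\emph{Step 2: $v\le w\le v+\eps$.} On $\{w<g\}$ we have $(\partial_t+L_t)(w-g)=-p-H_tg\le0$. Dynkin's formula, up to the first time at which $w\ge g$, shows that $w\ge g$ everywhere. Since $\partial_tw+H_tw\le0$, Dynkin's formula then gives $v\le w$. Finally, $p=0$ on $\{w>g+\eps\}$. Stopping at the first time at which $w\le g+\eps$ shows that $w\le v+\eps$.

\emph{Step 3: $u:=-\partial_tw$ is non-negative.} We have $u=H_tw+p$, so $u(T,\cdot)\ge0$ by the choice of $\beta(0)$. Differentiation in time gives
\[
\partial_tu+L_tu=\dot H_tw-Kp+\e^{-Kt}\beta'(g-w)\,u.
\]
Consider a point $(t,x)$ with $t\in(0,T)$ and $u(t,x)<0$. There $H_tw=u-p<0$, while $(H_tw)^+\le u^+$ everywhere. Applying \eqref{eq:quant} to $w(t)\in\cG$, we get $\dot H_tw\le K(p-u)+J_tu^+$ at this point. The terms $Kp$ cancel and $\beta'u\le0$, so
\begin{equation}\label{eq:u}
\partial_tu+L_tu-J_tu^+\le-Ku\qquad\text{on }\{u<0\}.
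\end{equation}
The term $J_tu^+$ is finite on this set.

Let $\Theta(r)=(r^-)^3$, which is convex, non-increasing and $C^2$. Convexity gives
\[
\Theta(r')=\Theta\big(r'-(r')^+\big)\ge\Theta(r)+\Theta'(r)\big(r'-r-(r')^+\big).
\]
Use this inside the jump integral, with $r=u(t,x)$ and $r'=u(t,y)$. Together with $\Theta''\ge0$ and \eqref{eq:u}, it shows that on $\{u<0\}$
\[
(\partial_t+L_t)\Theta(u)\ge\Theta'(u)\big(\partial_tu+L_tu-J_tu^+\big)\ge-3K\,\Theta(u).
\]
At points where $u\ge0$ the function $\Theta(u)$ attains its minimum, so $(\partial_t+L_t)\Theta(u)\ge0=-3K\Theta(u)$ there. Dynkin's formula now yields
\[
\e^{3Kt}\Theta(u(t,x))\le\e^{3KT}\bE_{t,x}\big[\Theta(u(T,X_T))\big]=0.
\]
Hence $u\ge0$, and the proof is complete.
\end{proof}

\begin{remark}
The necessity of \eqref{eq:crit} uses all horizons. A violation at time $t_0$ is detected by horizons slightly larger than $t_0$. We do not claim that \eqref{eq:crit} is necessary when the horizon or the reward is fixed.
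\end{remark}

The conclusion extends to rewards that are neither smooth nor bounded, and it gives monotone boundaries.

\begin{corollary}
In case (A), assume the hypotheses of Theorem \ref{thm:main} and condition (iii). Let $g$ be continuous and non-decreasing, with $\bE_{t,x}[\sup_{t\le s\le T}|g(X_s)|]<\infty$ for all $(t,x)$. Then $v$ is non-increasing in time. In particular, if $d=1$ and $\cC=\{(t,x):t<T,\ x>b(t)\}$, then $b$ is non-decreasing on $[0,T)$.
\end{corollary}

\begin{proof}
Truncating $g$ and then mollifying produces elements of $\cG$. Paths are bounded on $[t,T]$, so dominated convergence shows that the value functions converge pointwise when the mollification, and then the truncation, is removed. The last assertion restates the growth of $\cD$.
\end{proof}

We now make \eqref{eq:crit} explicit, first without jumps and then for the trivial order.

\begin{corollary}\label{cor:diff}
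In case (A), let $j=0$ and $\inf\tr a>0$, and let Assumption \ref{ass:process} hold. Then (i)--(iii) hold if and only if there is a real function $\kappa$ on $(0,\bar T)\times\bR^d$ such that
\begin{equation}\label{eq:diff}
\dot a=\kappa a,\qquad\kappa\mu-\dot\mu\in\Gamma,\qquad\dot f\le\kappa f.
\end{equation}
\end{corollary}

\begin{proof}
If \eqref{eq:diff} holds, then $\dot H_tg\le\kappa H_tg$ for every $g\in\cG$, which gives \eqref{eq:crit}.

Conversely, let $S$ be symmetric and let $p\cdot z>0$ for all $z\in\Gamma\setminus\{0\}$. Take $\zeta_S\in C^\infty_c$ equal to $\frac12z^\top Sz$ near $0$. For small $\rho$, the function
\[
g(y)=\arctan\big(p\cdot(y-x)\big)+\rho^2\zeta_S\big((y-x)/\rho\big)
\]
lies in $\cG$ and has gradient $p$ and Hessian $S$ at $x$. Hence \eqref{eq:crit} gives
\[
\tfrac12\tr(aS)+\mu\cdot p+f=0\quad\Longrightarrow\quad\tfrac12\tr(\dot aS)+\dot\mu\cdot p+\dot f\le0.
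\]
For fixed $p$, the linear form $S\mapsto\tr(\dot aS)$ is bounded above on a level set of $S\mapsto\tr(aS)$. So $\dot a=\kappa a$, and then $(\dot\mu-\kappa\mu)\cdot p+\dot f-\kappa f\le0$. The admissible $p$ form a dense subcone of the dual cone of $\Gamma$, and \eqref{eq:diff} follows.
\end{proof}

For $d=1$ and $\kappa=0$, the conditions \eqref{eq:diff} are the time-monotonicity conditions of \cite[Theorems 4.1 and 5.4]{Mi}. The factor $\kappa$ accounts for a time change. Thus comparison and time change, taken together, exhaust the possibilities for diffusions. With jumps there is a third mechanism.

\begin{corollary}\label{cor:factor}
Under the hypotheses of Theorem \ref{thm:main}, suppose that the order is trivial, that $f=0$ and that all jump rates $J_t(x,E)$ are finite. Then (i)--(iii) hold if and only if, for every $t\in(0,\bar T)$ and $x\in E$, there are $\kappa\in\bR$ and a measurable $k:E\to[0,1]$ such that
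\begin{equation}\label{eq:factor}
\dot L_t\phi(x)=\kappa\,L_t\phi(x)+\int k(y)\,L_t\phi(y)\,J_t(x,\ud y),\qquad\phi\in\cS.
\end{equation}
\end{corollary}

\begin{proof}
Clearly \eqref{eq:factor} implies \eqref{eq:crit}. Conversely, consider the subspace $\{L_t\phi:\phi\in\cS,\ L_t\phi(x)=0\}$ of $L^1(J_t(x,\cdot))$. Applying \eqref{eq:crit} to $\pm\phi$ shows that $L_t\phi\mapsto\dot L_t\phi(x)$ is a well-defined linear form on it, dominated by the sublinear functional $h\mapsto J_th^+(x)$. By the Hahn--Banach theorem it has a dominated extension to $L^1$. This extension is represented by some $k\in L^\infty$, and domination forces $0\le k\le1$. The form $\phi\mapsto\dot L_t\phi(x)-\int kL_t\phi\,J_t(x,\ud y)$ vanishes whenever $L_t\phi(x)=0$, so it is a multiple of $\phi\mapsto L_t\phi(x)$.
\end{proof}

\begin{remark}
Formula \eqref{eq:factor} has the following heuristic reading. Up to a change of speed, the dynamics at time $t+\delta$ are those at time $t$, except that a jump to $y$ is followed, with probability $k(y)$, by an instantaneous extra run of length $\delta$. A process started $\delta$ earlier can imitate this run by spending its head start. The bound $k\le1$ says that the head start is large enough.
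\end{remark}

\section{Optimal stopping under incomplete information}\label{sec:bayes}

Let $X_t=Yt+B_t$, where $B$ is a Brownian motion in $\bR^d$ and $Y$ is an independent random vector with law $\nu$. Given the observations up to time $t>0$, with $X_t=x$, the law of $Y$ is
\[
\nu_{t,x}(\ud y)=\e^{x\cdot y-t|y|^2/2-\Lambda(t,x)}\nu(\ud y),\qquad\Lambda(t,x):=\log\int\e^{x\cdot y-t|y|^2/2}\nu(\ud y).
\]
Moreover $\ud X_t=\nabla\Lambda(t,X_t)\,\ud t+\ud\hat B_t$, where $\hat B$ is the innovation Brownian motion (see \cite{BC}).

\subsection{Rewards depending on the observation}
In \cite[Section 7.3]{Mi}, monotonicity is obtained for a prior on two points with non-negative sum, and other priors are left for investigation. Among compactly supported priors, the full list is as follows.

\begin{proposition}
Let $d=1$, let $\nu$ have compact support and let $f=0$. The stopping region of \eqref{eq:v} grows for every non-decreasing $g\in C_b^\infty(\bR)$ and every horizon if and only if $y+y'\ge0$ for all distinct $y,y'\in\supp\nu$.
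\end{proposition}

\begin{proof}
The drift $\partial_x\Lambda$ and its derivatives are polynomials in posterior moments, so they are bounded. By Corollary \ref{cor:diff}, the property is equivalent to $\partial_t\partial_x\Lambda\le0$. We have
\[
\partial_t\partial_x\Lambda(t,x)=-\tfrac14\iint(y-y')^2(y+y')\,\nu_{t,x}(\ud y)\nu_{t,x}(\ud y')=-\tfrac14\e^{-2\Lambda(t,x)}\int s\,\e^{xs}\rho_t(\ud s),
\]
where $\rho_t$ is the image of $(y-y')^2\e^{-t(y^2+y'^2)/2}\nu(\ud y)\nu(\ud y')$ under $(y,y')\mapsto y+y'$. The stated condition says that $\rho_t$ does not charge $(-\infty,0)$, and then the last integral is non-negative. Otherwise that integral tends to $-\infty$ as $x\to-\infty$.
\end{proof}

\subsection{Rewards depending on the posterior mean}
Let $d\ge1$ and assume that $\nu$ is not carried by a hyperplane. The general case reduces to this one by passing to the affine hull of the support.

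For $t>0$, the map $\nabla\Lambda(t,\cdot)$ is a diffeomorphism from $\bR^d$ onto the interior $\cO$ of the convex hull of $\supp\nu$ (see \cite[Theorem 3.6]{Bro}). Let $A(t,m)$ be the covariance matrix of the posterior at time $t$ whose mean is $m\in\cO$. It is smooth and positive definite. The posterior mean $M_t=\nabla\Lambda(t,X_t)$ stays in $\cO$ and solves $\ud M_t=A(t,M_t)\,\ud\hat B_t$. For an observation cost $c\ge0$ we consider
\begin{equation}\label{eq:vM}
v(t,m)=\sup_{t\le\tau\le T}\bE_{t,m}\big[g(M_\tau)-c(\tau-t)\big],\qquad(t,m)\in(0,T]\times\cO.
\end{equation}
Here $H_tg=\frac12\tr(aD^2g)-c$ with $a:=A^2$. The coefficients are controlled only locally, so we first localise the argument of Section \ref{sec:test}.

\begin{lemma}\label{lem:local}
Let $t_0>0$ and $m_0\in\cO$. Let $S$ be a symmetric matrix with $\tr(\dot a(t_0,m_0)S)>0$, and put $c=\frac12\tr(a(t_0,m_0)S)$.
\begin{enumerate}[(a)]
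\item If $c=0$, the stopping region of \eqref{eq:vM} fails to grow for some $g\in C_c^\infty(\cO)$ and some horizon.
\item If $S$ is positive definite and $\nu$ has compact support, it fails to grow for some smooth convex $g$ on $\bR^d$ and some horizon.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $b>0$ let $q(m)=\frac12(m-m_0)^\top(S-bI)(m-m_0)$. In (a), multiply $q$ by a cutoff in $C_c^\infty(\cO)$ equal to $1$ near $m_0$. Then $H_{t_0}q<0$ near $m_0$. Let $\eta(m)=\rho^2\zeta((m-m_0)/\rho)$, with $\zeta$ as in the proof of Proposition \ref{prop:bump} and $\rho$ small. Let $\lambda$ be the largest number for which $g:=q+\lambda\eta$ satisfies $H_{t_0}g\le0$ on $\supp\eta$.

Then $0<\lambda\le b$, and $H_{t_0}g$ has a local maximum equal to $0$ at some $m_1\in\supp\eta$. On $\supp\eta$ we have $D^2g=S+O(b)$, uniformly in $\rho$. So for small $b$ and $\rho$ we have $\dot H_{t_0}g(m_1)>0$, and in (b) the function $g$ is convex.

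In both cases $g$ is bounded on $\cO$, and $|H_tg|\le C$ on $\cO$ for $t$ near $t_0$. Let $\chi\in C_c^\infty(\cO)$ take values in $[0,1]$, equal $1$ near $m_1$, and be supported where $H_{t_0}g\le0$. Put $\varphi=(C+1)(1-\chi)$. Then $\varphi\ge(H_{t_0}g)^+$ and $L_{t_0}\varphi(m_1)=0$.

Now follow the proof of Lemma \ref{lem:test} at $(t_0,m_1)$, with a smooth $\omega\ge0$ that vanishes only at $m_1$ and equals $1$ outside $\supp\chi$. On the compact set $\supp\chi$, the derivation of \eqref{eq:super} is unchanged. Outside it, the left-hand side of \eqref{eq:super} is at most $-1$, which is below $\theta(r)$ for small $\delta$. Dynkin's formula holds for $g$ and $F$ by It\^o's formula and boundedness, so the rest of that proof applies.
\end{proof}

\begin{theorem}\label{thm:prior}
Let $\nu$ not be carried by a hyperplane, and let $c=0$. The following are equivalent.
\begin{enumerate}[(i)]
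\item The stopping region of \eqref{eq:vM} grows for every $g\in C_b^\infty(\bR^d)$ and every horizon.
\item The value \eqref{eq:vM} is non-increasing in time for every such reward and horizon.
\item Either $d=1$, or $\nu$ is carried by a sphere, or $\nu$ is Gaussian with covariance a multiple of the identity.
\end{enumerate}
\end{theorem}

\begin{proof}
As before, (ii) implies (i).

\emph{Step 1: (i) implies (iii).} Let $d\ge2$. By Lemma \ref{lem:local}(a), applied to $\pm S$, we have $\tr(\dot aS)=0$ whenever $\tr(aS)=0$. So $\dot a=\kappa a$, with $\kappa=\tr\dot a/\tr a$ smooth. Integrating in time and taking square roots gives $A(t,m)=A(1,m)/r(t,m)$ for a smooth function $r>0$.

Let $\Phi(t,\cdot)$ be the Legendre transform of $\Lambda(t,\cdot)$. For $m=\nabla\Lambda(t,x)$ we have
\begin{equation}\label{eq:legendre}
D^2\Phi=A^{-1},\qquad\partial_t\Phi(t,m)=\tfrac12\int|y|^2\nu_{t,x}(\ud y)=\tfrac12\big(|m|^2+\tr A(t,m)\big).
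\end{equation}
Thus $D^2\Phi(t,\cdot)=rG$, where $G=D^2\Phi(1,\cdot)$. Symmetry of third derivatives gives $(\partial_kr)G_{ij}=(\partial_ir)G_{kj}$. Multiplying by $(G^{-1})_{ij}$ and summing over $i,j$ yields $d\,\partial_kr=\partial_kr$. As $d\ge2$ and $\cO$ is connected, $r$ depends on $t$ only.

Suppose that $r$ is constant. Then $\partial_t\Phi(1,\cdot)$ is affine. By \eqref{eq:legendre} there are $p\in\bR^d$ and $b\in\bR$ such that
\[
\int(|y|^2-2p\cdot y-b)\,\nu_{1,x}(\ud y)=0\qquad\text{for all }x\in\bR^d.
\]
Uniqueness of Laplace transforms gives $|y|^2-2p\cdot y-b=0$ for $\nu$-almost every $y$. So $\nu$ is carried by a sphere.

Suppose that $r$ is not constant. Taking Hessians in the second identity of \eqref{eq:legendre} gives
\[
r(t)r'(t)\,G=r(t)I+\tfrac12D^2\tr A(1,\cdot).
\]
Subtract this identity at two times at which $r$ takes different values. We find that $G=\alpha I$ for a constant $\alpha>0$. Hence $\Lambda(1,\cdot)$ is quadratic with Hessian $I/\alpha$, and $\nu$ has a density proportional to $\exp(p\cdot y-(\alpha-1)|y|^2/2)$ for some $p$. Since $\nu$ is finite, $\alpha>1$, and $\nu$ is an isotropic Gaussian.

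\emph{Step 2: (iii) implies (ii).} In each of the three cases, $A(t,m)=\gamma(t,m)A(1,m)$ for a smooth scalar $\gamma>0$. This is trivial for $d=1$. On a sphere $|y|^2$ is an affine function of $y$, so the family $\{\nu_{t,x}\}_x$ does not depend on $t$ and $\gamma=1$. For a Gaussian prior with covariance $I/\alpha$ we have $A=I/(\alpha+t)$.

Fix $0<s<T$ and a compact set $Q\subset\cO$. Using a cutoff in $m$, interpolate $\gamma$ to $1$ and $A(1,\cdot)$ to $I$ outside $Q$. The resulting diffusion on $\bR^d$ has smooth bounded coefficients and satisfies \eqref{eq:diff} for the trivial order on $[s,T]$. By Corollary \ref{cor:diff}, its value function is non-increasing in time. That value differs from \eqref{eq:vM} by at most $2\|g\|_0$ times the probability that $M$ leaves $Q$ by time $T$. This probability tends to $0$ as $Q$ exhausts $\cO$, which proves (ii).
\end{proof}

Statistical decision problems usually lead to convex rewards and a positive observation cost. We do not classify the priors that give monotonicity for this class of problems, but it can already fail for four points in the plane.

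\begin{proposition}\label{prop:convex}
Let $d=2$, and let the support of $\nu$ consist of the four vertices of a convex quadrilateral that is not inscribed in a circle. Then there are a smooth convex reward, a cost $c>0$ and a horizon for which the stopping region of \eqref{eq:vM} does not grow.
\end{proposition}

\begin{proof}
Number the vertices $y_1,\dots,y_4$ cyclically and let $o$ be the intersection of the diagonals. There are weights $w_1,w_3>0>w_2,w_4$ with
\[
w_1+w_3=-(w_2+w_4)=1,\qquad w_1y_1+w_3y_3=-(w_2y_2+w_4y_4)=o.
\]
Up to a factor, $w$ is the only affine dependence among the vertices. As they are not on a circle, $\Delta:=\sum_iw_i|y_i|^2\ne0$.

Fix $m\in\cO$ and let $p_i(t)$ be the weights of the posterior with mean $m$. Then $\dot p=\lambda w$ for some $\lambda=\lambda(t)$. The form of $\nu_{t,x}$ shows that $\sum_iw_i\log p_i(t)$ has derivative $-\Delta/2$, so $\lambda\neq0$. Therefore
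\[
\dot A=\lambda\sum_iw_i(y_i-o)(y_i-o)^\top.
\]
The sum is a difference of two non-negative rank-one matrices along the two diagonals, so it is indefinite. Let $z$ be an eigenvector of $\dot A$ with eigenvalue $\ell>0$. Then $z^\top\dot az=2\ell\,z^\top Az>0$. Apply Lemma \ref{lem:local}(b) with $S=zz^\top+\eps I$ and $\eps>0$ small.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples $f=0$, and the dynamics are allowed to become more favourable over time.

\subsection{An increasing drift with downward jumps}
Let $E=\bR$ with its usual order. Let $\sigma>0$, let $\mu$ be a smooth function on $[0,\bar T]$, and let $N$ be a L\'evy measure on $(0,\infty)$. Consider
\[
L_t\phi(x)=\tfrac12\sigma^2\phi''(x)+\mu(t)\phi'(x)+\int_0^\infty\big(\phi(x-y)-\phi(x)+y\ind_{\{y\le1\}}\phi'(x)\big)N(\ud y).
\]
Assumptions \ref{ass:process} and \ref{ass:bump} hold. Define $\psi_t$ by $L_t\e^{\theta x}=\psi_t(\theta)\e^{\theta x}$ for $\theta\ge0$. The scale function $W_t$ is the continuous, strictly increasing function on $[0,\infty)$ with $\int_0^\infty\e^{-\theta y}W_t(y)\,\ud y=1/\psi_t(\theta)$ for large $\theta$. It satisfies $W_t(0)=0$ because $\sigma>0$ (see \cite[Chapter 8]{Ky}). We write $W_t(\ud y)$ for its Stieltjes measure.

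\begin{theorem}\label{thm:levy}
For this process, the stopping region grows for every non-decreasing $g\in C_b^\infty(\bR)$ and every horizon $T\le\bar T$ if and only if
\begin{equation}\label{eq:levy}
\mu'(t)\,W_t(\ud y)\le N(\ud y)\quad\text{on }(0,\infty),\qquad\text{for all }t\in(0,\bar T).
\end{equation}
If \eqref{eq:levy} holds and $\mu$ is non-decreasing, the stopping region grows for every $g\in C^\infty_b(\bR)$.
\end{theorem}

\begin{proof}
Fix $t$ and extend $W=W_t$ by zero to $(-\infty,0)$. Consider smooth functions that vanish near $-\infty$ and whose derivatives grow at most exponentially. On these, $L=L_t$ multiplies the two-sided Laplace transform by $\psi_t$. Hence
\begin{equation}\label{eq:inverse}
L(W*\phi)=\phi=W*L\phi,\qquad\phi\in C_c^\infty(\bR).
\end{equation}

Assume \eqref{eq:crit}, and let $h\ge0$ be smooth with compact support in $(-\infty,0)$. The function $W*h$ is non-decreasing, so it agrees on $(-\infty,1]$ with some $g\in\cG$. All jumps are downward, so $Lg=h$ on $(-\infty,1)$. In particular $Lg(0)=0$, and \eqref{eq:crit} at $x=0$ reads
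\[
\mu'(t)\int_0^\infty h(-y)W(\ud y)=\mu'(t)g'(0)\le\int_0^\infty h(-y)N(\ud y).
\]
This proves \eqref{eq:levy}.

Conversely, assume \eqref{eq:levy}. If $\mu'(t)<0$, then \eqref{eq:crit} is obvious for $g\in\cG$. If $\mu'(t)=0$, it is obvious for all $g$. If $\mu'(t)>0$, then $W(\ud y)$ is a finite measure, because $N((1,\infty))<\infty$. Differentiating the second identity in \eqref{eq:inverse} gives
\[
g'(x)=\int_0^\infty Lg(x-y)\,W(\ud y)
\]
for $g\in C_c^\infty$. By cutoffs and dominated convergence it holds for all $g\in C_b^\infty$. Therefore $\mu'(t)g'(x)\le\int_0^\infty(Lg(x-y))^+N(\ud y)$ for all such $g$. Theorem \ref{thm:main}, for the usual order and for the trivial order, gives the two conclusions.
\end{proof}

If $N$ vanishes on some open interval, and in particular if $N=0$, then \eqref{eq:levy} reduces to $\mu'\le0$. We now show that the admissible rate can be positive. Take
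\[
L_t\phi(x)=\phi''(x)+m(t)\phi'(x)+\int_0^\infty\big(\phi(x-y)-\phi(x)\big)\pi(y)\,\ud y,\qquad\pi(y)=\frac{\e^{-y}}{(1+y)^2}.
\]
Put $\bar\pi(y)=\int_y^\infty\pi$ and $e_m(y)=\e^{-my}$. Expanding $\theta/\psi_t(\theta)$ in a geometric series shows that $W_t(\ud y)$ has density
\[
\sum_{n\ge0}e_m*(\bar\pi*e_m)^{*n},\qquad m=m(t).
\]
We have $\bar\pi\le\pi$, and splitting the integral at $y/2$ gives $\pi*\pi\le8\pi$. Since $\pi(0)=1$ and $|(\log\pi)'|\le3$, we also have $e_m\le\pi$ and $e_m*\pi\le\pi/(m-3)$ for $m>3$. So the $n$th term of the series is at most $(8/(m-3))^n\pi$, and the density is at most $2\pi$ when $m\ge19$.

Consequently, every smooth drift with $m\ge19$ and $0\le m'\le\frac12$ gives growing stopping regions for all bounded smooth rewards and all horizons. With the jumps removed, any such drift that is not constant loses this property, even for non-decreasing rewards.

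\subsection{Offers that improve over time}
Let $E=[0,1]$. Offers arrive at rate $\lambda(t)$ and have density $p(t,\cdot)$, where $\lambda$ and $p$ are smooth and positive on $[0,\bar T]$ and $[0,\bar T]\times E$. The state is the latest offer, which remains available until the next one arrives. This is case (B), with
\[
L_t\phi(x)=\lambda(t)\big(\bar\phi_t-\phi(x)\big),\qquad\bar\phi_t:=\int_0^1\phi(y)p(t,y)\,\ud y.
\]
The process preserves both the trivial and the usual order. Let $s=\partial_t\log p$.

\begin{proposition}
The stopping region grows for every bounded measurable reward and every horizon $T\le\bar T$ if and only if
\begin{equation}\label{eq:offers}
\max_ys(t,y)-\min_ys(t,y)\le\lambda(t)\qquad\text{for all }t\in(0,\bar T).
\end{equation}
If each $s(t,\cdot)$ is non-decreasing, so that offers improve in the likelihood ratio order, then \eqref{eq:offers} is already necessary for growth with all bounded non-decreasing rewards and all horizons.
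\end{proposition}

\begin{proof}
We have $L_tg(x)=0$ exactly when $g(x)=\bar g_t$. Since $\int sp\,\ud y=0$, the inequality in \eqref{eq:crit} is then
\[
\int s\,(g-\bar g_t)\,p\,\ud y\le\lambda(t)\int(g-\bar g_t)^-p\,\ud y.
\]
The positive and negative parts of $g-\bar g_t$ have the same integral against $p$, so \eqref{eq:offers} is sufficient.

For necessity we may assume that $s(t,\cdot)$ is not constant. Take short disjoint intervals $U$ and $V$ containing a maximum point and a minimum point of $s(t,\cdot)$, respectively. Let $g=\ind_U/\int_Up-\ind_V/\int_Vp$, choose $x\notin U\cup V$, and shrink the intervals. This gives \eqref{eq:offers}. If $s(t,\cdot)$ is non-decreasing, we can take $1\in U$ and $0\in V$, and then $g$ is non-decreasing.
\end{proof}

\end{document}
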